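# WHAT COMPRESSION KEEPS IN NETWORK CHANGE-POINT LOCALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of localizing a change in independent Bernoulli networks is known, up to logarithms, when the change is unrestricted or constant on disjoint cells of edges. We remove this alignment requirement. For every linear map and every profile of edge densities, a semidefinite program gives, up to constants, the retained signal that is necessary and sufficient for a prescribed localization error. We also extend the two-term minimax rate to arbitrary structural subspaces, which supplies the missing lower bound for Chung–Lu networks. We then determine the minimax rate when only overlapping counts are recorded, namely each vertex's number of neighbors in each of several groups of size $g$. A change that leaves all expected counts fixed can still be localized: at edge density $\rho$, its squared size is discounted by a factor of exact order $1+g^2\rho$. This result runs from raw edges to ordinary degrees. All upper and lower bounds match without logarithmic factors.

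## 1 INTRODUCTION

Many network summaries overlap. One edge enters two degrees, several covariates, or every coordinate of an embedding, and a change need not respect any of them. We ask how accurately one change can be dated when the supplied structure is not a partition of the edges on which the change is constant.

For $T$ snapshots with $D=\binom n2$ possible edges, probabilities of order $\rho$, and jump size $\delta$, put

$$R_d(\delta)=\frac{\rho}{\delta^2}+\frac{d\rho^2}{T\delta^4},\qquad R_d(0)=\infty. \tag{1}$$

Anonymous (2026, Theorems 6–7) proves the lower bound $\min\{T,R_D(\delta)\}$ for unrestricted changes, and $\min\{T,R_d(\delta)\}$ when both regimes are constant on $d$ disjoint cells. The upper bounds there match up to logarithms under an aggregation condition. That paper leaves open a lower bound for non-aligned maps and one for the Chung–Lu class. It also identifies an obstacle: a compressed snapshot may remain informative when its mean hardly moves.

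We prove both lower bounds, and we measure this remaining information for degree-type summaries. Divide the vertices into $K$ groups of size $g$, and record only each vertex's number of neighbors in each group. If the normalized mean of these counts moves by $\kappa$ and the edge probabilities move by $\delta$, the minimax error has order

$$\min\Big\{T,\ R_{nK}(\kappa),\ R_D\Big(\frac{\delta}{\sqrt{1+g^2\rho}}\Big)\Big\}. \tag{2}$$

The unrestricted benchmark is the case $g=1$, $\kappa=0$. The last entry is attained through covariances between counts, and no other feature of their joint law improves on it.

**Contributions.** Theorem 2 characterizes the critical retained signal for every linear map, with no condition on rank, leverage, sparsity, or homogeneity. Corollary 3 gives an explicit spectral rate. Theorem 5 replaces disjoint cells by an arbitrary subspace, and Corollary 6 settles the Chung–Lu case. Theorem 8 proves (2). The lower bounds share one inequality, Lemma 4, which needs only a bound on the Fisher information of a single recorded snapshot.

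**Related work and scope.** The closest work is Anonymous (2026). Its lower bounds factor over independent cells, a step unavailable for overlapping maps. Verzelen et al. (2023) give the univariate theory, and Korostelev & Lepski (2008) study many Gaussian channels. Wang & Shao (2023) derive the asymptotic scale behind the second term of (1). Reale et al. (2027) obtain sharp sparsity transitions, and expected-error bounds free of $\log T$, for isotropic Gaussian panels. For fully observed networks, see Bhattacharjee et al. (2020) and Wang et al. (2021). That second moments of overlapping counts identify parameters hidden from their means goes back to network tomography (Vardi, 1996). Our addition is the sharp rate, including a converse for all estimators.

## 2 MODEL AND END-TRAINED CONTRAST

The snapshots $Y_1,\dots,Y_T\in\{0,1\}^D$ are graphs on $n\ge3$ vertices. All entries are independent, with

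$$\mathbb EY_t=p_1\mathbf 1\{t\le\tau\}+p_2\mathbf 1\{t>\tau\},\qquad \rho_e/2\le p_{j,e}\le\rho_e\le\tfrac12 .$$

The envelopes $\rho_e>0$ are known. They all equal $\rho$ except in Theorem 2 and its proof. Fix $\eta\in(0,1/2)$ and assume $k_0\le\tau\le k_1$, where $k_0=\lceil\eta T\rceil$ and $k_1=\lfloor(1-\eta)T\rfloor$. Positive constants $c,C$ depend only on $\eta$, and $T$ exceeds such a constant.

Let $\Delta=p_2-p_1$. For a linear map $F\ne0$, put $H=F^\top F$. The class $\mathcal Q_F(\kappa,\delta)$ contains the sequences with $\|F\Delta\|\ge\kappa$ and $\|\Delta\|\ge\delta$, and $\mathcal Q_F(\kappa)=\mathcal Q_F(\kappa,0)$. Anonymous (2026) instead fixes the jump exactly, with $\delta^2=2\|\Delta\|^2$. Define

$$\mathfrak R(\mathcal Q)=\inf_{\widehat\tau}\sup_{Q\in\mathcal Q}\mathbb E_Q|\widehat\tau-\tau|,$$

with value zero for an empty class. Let $\mathfrak R^F\ge\mathfrak R$ be the same risk for estimators that see only $FY_1,\dots,FY_T$. We write $a\simeq b$ if $c(1+b)\le1+a\le C(1+b)$. Thus $a$ and $b$ have the same order above the integer resolution of time.

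All our upper bounds apply one estimator to suitable feature vectors $X_t$. Let $b=\lfloor\eta T/2\rfloor$. Let $\bar X_1,\dots,\bar X_4$ be the averages, in time order, of the first two and last two blocks of $b$ observations. Set

$$w=\bar X_4-\bar X_1,\qquad o=\frac{\bar X_2+\bar X_3}{2},\qquad \widehat\tau\in\arg\min_{k_0\le k\le k_1}\sum_{t=k_0+1}^k\langle w,X_t-o\rangle. \tag{3}$$

Scanning along an independently estimated direction is standard (Wang & Samworth, 2018; Wang et al., 2021). We need a bound that uses only second moments.

**Proposition 1 (Second-moment upper bound).** *Let $\eta T\ge2$. Suppose the $X_t$ are independent and identically distributed within each regime, with mean jump $\theta\ne0$ and both covariance matrices $\preceq S$. Then (3) satisfies*

$$\mathbb E|\widehat\tau-\tau|\le C\left\{\frac{\|S\|_{\rm op}}{\|\theta\|^2}+\frac{\|S\|_{\rm F}^2}{T\|\theta\|^4}\right\}.$$

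There is no range term or aggregation condition. In particular, the lower bounds of Anonymous (2026) are already sharp up to constants on their own classes.

## 3 MINIMAX DIFFICULTY FOR ARBITRARY LINEAR MAPS

Let $W=\operatorname{diag}(\rho_e)$ and $\bar H=W^{1/2}HW^{1/2}$. For a target error $u$, define

$$\Psi_F(u)=\inf\left\{\frac{\|M\|_{\rm op}}{u}+\frac{\|M\|_{\rm F}}{\sqrt{Tu}}+\sum_e\rho_e\lambda_e\ :\ M\succeq0,\ \lambda\ge0,\ \bar H\preceq M+\operatorname{diag}(\lambda)\right\}. \tag{4}$$

**Theorem 2 (Critical signal for every map).** *For every $F\ne0$, all envelopes, and $1\le u\le cT$,*

$$\kappa^2\ge C\,\Psi_F(u)\ \Longrightarrow\ \mathfrak R(\mathcal Q_F(\kappa))\le u,\qquad\quad \kappa^2\le c\,\Psi_F(u)\ \Longrightarrow\ \mathfrak R(\mathcal Q_F(\kappa))\ge u.$$

The first two terms of (4) pay for scalar resolution and for the unknown direction. The third accounts for signal that can be ignored because no probability moves by more than $\rho_e$. It is a matrix counterpart of the bulk–tail split in identity testing (Valiant & Valiant, 2017; Chhor & Carpentier, 2020). The upper bound uses the features $M^{1/2}W^{-1/2}Y_t$.

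**Corollary 3 (Spectral rate).** *Let $\|F\|_{\rm op}=1$, $\ell=\max_eH_{ee}$, and $r=\|H\|_{\rm F}^2$. Let $d_0$ count the eigenvalues of $H$ in $[1/4,1]$. If $0<\kappa^2\le c\rho^2d_0/\ell$, then*

$$\mathfrak R(\mathcal Q_F(\kappa))\simeq\mathfrak R^F(\mathcal Q_F(\kappa))\simeq\min\{T,R_r(\kappa)\}.$$

The relevant dimension is therefore the sum of the fourth powers of the singular values, which can be far below the rank. For normalized sums over $d$ disjoint cells of smallest size $N_{\min}$, we have $r=d_0=d$ and $\ell=1/N_{\min}$. The admissible range then has the same order as in the aligned theorem.

**Proof mechanism.** For $J\succeq0$ with eigenvalues $j_i$, define

$$\mathcal I(J)=\sum_i\frac{Tj_i^2}{1+Tj_i}.$$

We will use the immediate properties

$$\mathcal I(J)\le\min\{\operatorname{tr}J,\,T\|J\|_{\rm F}^2\},\qquad \mathcal I(sJ)\le\max\{s,s^2\}\,\mathcal I(J),\qquad \mathcal I\Big(\frac{\delta^2}{d\rho}I_d\Big)=\frac1{R_d(\delta)}. \tag{5}$$

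**Lemma 4 (Rotation bound).** *Let $(P_z)_{z\in\mathbb R^q}$ be positive probability mass functions on a finite set, continuously differentiable in $z$ with bounded gradients. Suppose their Fisher information is $\preceq J$ at every $z$. For independent standard Gaussian vectors $Z_1,Z_2$, put $\mathbb M_\tau=\mathbb E[P_{Z_1}^{\otimes\tau}\otimes P_{Z_2}^{\otimes(T-\tau)}]$. Then*

$$\operatorname{TV}(\mathbb M_\tau,\mathbb M_{\tau+v})\le\frac\pi4\sqrt{v\,\mathcal I(J)}. \tag{6}$$

*Suppose also that, with probability at least $3/4$, a given class generates the observation law $P_{Z_1}^{\otimes\tau}\otimes P_{Z_2}^{\otimes(T-\tau)}$ for every admissible $\tau$. If $\mathcal I(J)\le1/10$, its minimax risk from these observations is at least $c\min\{T,1/\mathcal I(J)\}$.*

Both regimes are randomized, and the parameter of the $v$ disputed snapshots is rotated from $Z_1$ to $Z_2$. The rotation is the Maurey–Pisier device from Gaussian concentration (Pisier, 1986). The condition $\mathcal I(J)\le1/10$ can be dropped when proving a relation $\simeq$, since the lower bound is otherwise trivial.

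## 4 WHAT NON-ALIGNED STRUCTURE PROVIDES

Side information may also constrain the two regimes. Let $V\subset\mathbb R^D$ be any subspace of dimension $d\ge1$, with orthogonal projector $\Pi$ and leverage $\ell=\max_e\Pi_{ee}$. Let $\varphi$ be the identity, logarithm, or logit, applied coordinatewise. The class $\mathcal S_V(\delta)$ is defined by

$$\varphi(p_1),\ \varphi(p_2)\in\varphi(3\rho/4)\mathbf 1+V,\qquad\|\Delta\|\ge\delta>0.$$

The offset is immaterial when $\mathbf 1\in V$. Examples include known overlapping communities and regressions on edge covariates.

**Theorem 5 (Arbitrary structural subspaces).** *Assume one of the following.*

*(i) $\delta^2\le c\rho^2d/\{\ell\log(\mathrm e/\ell)\}$.*

*(ii) $V$ is the range of a $D\times d$ matrix $B$ with singular values in $[1/2,1]$, and $\delta^2\le c\rho^2d/\max_e(\sum_i|B_{ei}|)^2$.*

*Then $\mathfrak R(\mathcal S_V(\delta))\simeq\mathfrak R^\Pi(\mathcal S_V(\delta))\simeq\min\{T,R_d(\delta)\}$.*

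Condition (i) holds for every subspace when $\delta^2\le c\rho^2d$. Normalized cell indicators in (ii) give the aligned range $\delta^2\le c\rho^2dN_{\min}$.

**Corollary 6 (Chung–Lu minimax rate).** *Suppose both regimes have the form $p_{ij}=\theta_i\theta_j$, and $\|\Delta\|\ge\delta$ with $0<\delta\le cn\rho$. The minimax risk is $\simeq\min\{T,R_n(\delta)\}$, and degrees attain it. The same holds when $\operatorname{logit}p_{ij}=\beta_i+\beta_j$.*

## 5 WHAT SURVIVES WHEN THE MEAN IS ERASED

We now specify both signals $\kappa$ and $\delta$, and reveal only the representation. For disjoint cells, the part of the change that the mean misses has no worst-case value.

**Proposition 7 (Misspecified disjoint cells).** *Let $F$ be the normalized cell-sum map of a partition into $d$ cells, with $N_{\min}\ge3$. If $\kappa^2\le c\rho^2dN_{\min}$ and $\delta\le cn\rho$, then $\mathfrak R^F(\mathcal Q_F(\kappa,\delta))\simeq\min\{T,R_d(\kappa)\}$.*

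Overlap changes the answer. Partition the vertices into $K$ groups of size $g=n/K$. Let $GY\in\mathbb R^{nK}$ list each vertex's number of neighbors in each group. Every edge enters two counts, every count contains at most $g$ edges, and two counts share at most one edge. Hence $F=G/\sqrt{2g}$ has $\|F\|_{\rm op}\le1$.

**Theorem 8 (Minimax rate from grouped degrees).** *Let $\rho\le1/4$, $0\le\kappa\le cn\rho$, $0<\delta\le cn\rho$, and $m=1+g^2\rho$. Then*

$$\mathfrak R^F(\mathcal Q_F(\kappa,\delta))\simeq\min\left\{T,\ \frac{\rho}{\kappa^2}+\frac{nK\rho^2}{T\kappa^4},\ \frac{m\rho}{\delta^2}+\frac{Dm^2\rho^2}{T\delta^4}\right\}. \tag{7}$$

*The full-data risk $\mathfrak R(\mathcal Q_F(\kappa,\delta))$ obeys the same formula with $m$ replaced by $1$.*

Since $\|\Delta\|\le n\rho$ always, the theorem covers all feasible signal sizes up to a constant. It has three consequences.

First, the second entry of (7) is the retained-signal proxy of Anonymous (2026) without its logarithms. Capped at $T$, it is the true rate whenever $\kappa^2/\delta^2\ge1/m$. For sufficiently small retention it can be arbitrarily pessimistic.

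Second, ordinary degrees can localize degree-preserving changes. Take $K=1$, $\kappa=0$, and $n^2\rho\ge1$. The rate from degrees over all changes of size at least $\delta$ is

$$\min\left\{T,\ \frac{n^2\rho^2}{\delta^2}+\frac{n^6\rho^4}{T\delta^4}\right\}.$$

As $T\to\infty$, error $o(T)$ is attainable exactly when $T\delta^2/(n^3\rho^2)\to\infty$.

Third, groups of size $g\le\rho^{-1/2}$ lose only a constant factor against the full graphs. This holds although, for large $g$, their mean counts erase almost all directions of change.

**Proof mechanism.** The covariance of two counts is the variance of their shared edge, which gives the upper bound. For the converse, replacing edges $ij,i'j'$ by $ij',i'j$ preserves every count when $i,i'$ share a group and $j,j'$ share a group. These switches are the classical moves for tables with fixed margins (Diaconis & Sturmfels, 1998). Each gives a polynomial with conditional mean zero given the counts. Subtracting two rounds of such polynomials from the score reduces its variance by a factor of order $m$. Lemma 4 converts this reduction into both terms of the last entry of (7).

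## 6 DISCUSSION

The two-term localization rate does not depend on alignment. For a general map its dimension is spectral, and for a structural model it is the dimension of the model. Once the graphs are discarded, the overlap pattern also matters: disjoint sums can lose a change entirely, while grouped degrees keep a known fraction of it. Rank and signal sizes alone cannot describe this compressed experiment for all real maps. A rank-one map with rationally independent weights is injective on $\{0,1\}^D$, yet can be arbitrarily close to the edge count.

**Limitations.** We treat one interior change and independent snapshots. Constants are not optimized, and risks far below one time unit are not characterized. The features in Theorem 2 depend on the target error, and the choice between the two estimators in Theorem 8 depends on $(\kappa,\delta)$. Theorem 8 uses equal groups and keeps probabilities away from $1/2$, where $p(1-p)$ is flat. Other overlap patterns remain open in the compressed experiment.

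## REFERENCES

Anonymous. What structure buys in network change-point localization. Submission to ICLR 2027, 2026.

M. Bhattacharjee, M. Banerjee, and G. Michailidis. Change point estimation in a dynamic stochastic block model. *Journal of Machine Learning Research*, 21(107):1–59, 2020.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Chhor and A. Carpentier. Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials, 2020. arXiv:2012.13766.

P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26:363–397, 1998.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

A. Korostelev and O. Lepski. On a multi-channel change-point problem. *Mathematical Methods of Statistics*, 17:187–197, 2008.

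Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pp. 167–241. Springer, 1986.

M. Reale, C. Price, and B. Robertson. Sharp sparsity transitions for dating common mean breaks in panels, 2027. arXiv:2612.49789.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46:429–455, 2017.

Y. Vardi. Network tomography: estimating source-destination traffic intensities from link data. *Journal of the American Statistical Association*, 91:365–377, 1996.

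N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. *Annals of Statistics*, 51:1586–1610, 2023.

D. Wang, Y. Yu, and A. Rinaldo. Optimal change point detection and localization in sparse dynamic networks. *Annals of Statistics*, 49:203–232, 2021.

R. Wang and X. Shao. Dating the break in high-dimensional data. *Bernoulli*, 29:2879–2901, 2023.

T. Wang and R. J. Samworth. High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society, Series B*, 80:57–83, 2018.

## A PROOF OF THE SECOND-MOMENT UPPER BOUND

We use Kingman's (1962) inequality: a random walk started at zero, whose i.i.d. steps have mean $-a<0$ and variance $\sigma^2$, has expected supremum at most $\sigma^2/(2a)$.

The direction $w$, the center $o$, and the scanned observations are mutually independent. We have $\mathbb Ew=\theta$, $\operatorname{Cov}(w)\preceq2S/b$, and $\operatorname{Cov}(o)\preceq S/(2b)$. Thus

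$$\mathbb E\,w^\top Sw\le V_0:=\theta^\top S\theta+2\|S\|_{\rm F}^2/b.$$

Let $\mathcal E$ be the event that $\langle w,\theta\rangle\ge\|\theta\|^2/2$ and $|\langle w,o-\mathbb Eo\rangle|\le\|\theta\|^2/8$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le(8+32)V_0/(b\|\theta\|^4)$.

Condition on $(w,o)$ in $\mathcal E$, and put $\mu=\|\theta\|^2/8$. The increments $\zeta_t=\langle w,X_t-o\rangle$ have variance at most $w^\top Sw$. Their mean is at most $-\mu$ before the change and at least $\mu$ after it.

Let $M_s=\sum_{t=\tau+1}^{\tau+s}(\mathbb E\zeta_t-\zeta_t)$, continued beyond the scan with independent copies. If $\widehat\tau=\tau+L$ with $L>0$, minimality in (3) gives $M_L\ge\mu L$. Therefore

$$\tfrac\mu2(\widehat\tau-\tau)_+\le\sup_{s\ge0}(M_s-\mu s/2).$$

Kingman's inequality bounds the conditional mean of $(\widehat\tau-\tau)_+$ by $2w^\top Sw/\mu^2$. Time reversal treats the other side. Bounding the error by $T$ on $\mathcal E^c$, we obtain

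$$\mathbb E|\widehat\tau-\tau|\le(256+40T/b)\,V_0/\|\theta\|^4 .$$

Since $b\ge\eta T/4$, Proposition 1 follows. □

## B THE ROTATION BOUND

### B.1 Proof of Lemma 4

Fix a data sequence $x$. Let $f_1(z),f_0(z),f_2(z)$ be the likelihoods under $P_z$ of its first $\tau$, next $v$, and remaining entries. For $0\le\alpha\le\pi/2$, the vectors

$$U=Z_1\cos\alpha+Z_2\sin\alpha,\qquad U'=-Z_1\sin\alpha+Z_2\cos\alpha$$

are independent standard Gaussians. The mass function $m_\alpha(x)=\mathbb E[f_1(Z_1)f_0(U)f_2(Z_2)]$ equals $\mathbb M_{\tau+v}$ at $\alpha=0$ and $\mathbb M_\tau$ at $\alpha=\pi/2$.

Let $s_1,s_0,s_2$ be the scores $\nabla\log f_i$ at $Z_1,U,Z_2$, respectively. Bounded gradients justify differentiating under the expectation:

$$\partial_\alpha m_\alpha(x)=\mathbb E[f_1f_0f_2\langle s_0,U'\rangle].$$

Now $Z_1=U\cos\alpha-U'\sin\alpha$ and $Z_2=U\sin\alpha+U'\cos\alpha$. Gaussian integration by parts in $U'$ gives

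$$\mathbb E[f_1f_2U'\mid U]=\mathbb E[f_1f_2\,s\mid U],\qquad s=s_2\cos\alpha-s_1\sin\alpha.$$

Put $A=TJ(I+TJ)^{-1}$ and $y=AU'+(I-A)s$. Then $\partial_\alpha m_\alpha(x)=\mathbb E[f_1f_0f_2\langle s_0,y\rangle]$. Summing absolute values over $x$ yields

$$\|\partial_\alpha m_\alpha\|_1\le\mathbb E_\alpha|\langle s_0,y\rangle|,$$

where $\mathbb E_\alpha$ refers to the joint law of the parameters and the data.

Given the parameters, the three scores are independent and centered. The covariance of $s_0$ is $\preceq vJ$, and that of $s$ is $\preceq TJ$. Hence

$$\mathbb E_\alpha yy^\top\preceq A^2+T(I-A)J(I-A)=A,\qquad \mathbb E_\alpha\langle s_0,y\rangle^2\le v\operatorname{tr}(JA)=v\,\mathcal I(J).$$

Cauchy–Schwarz and integration over $\alpha$ prove (6).

For the risk bound, take $\tau=k_0$ and $v=\lfloor\min\{k_1-k_0,\,1/(10\,\mathcal I(J))\}\rfloor\ge1$. The total variation distance is at most $1/4$. Under one of the two mixtures, any estimator therefore errs by at least $v/2$ with probability at least $3/8$. Parameters outside the class account for probability at most $1/4$. Some member of the class thus has expected error at least $v/16$. □

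### B.2 Two facts used in every application

Let $X$ be any function of a snapshot with probabilities $p$, and put $\xi_e=(Y_e-p_e)/\{p_e(1-p_e)\}$. Along a curve of probabilities with velocity $v$, the Fisher information of $X$ is

$$\mathbb E\Big(\mathbb E\Big[\sum_ev_e\xi_e\Bigm|X\Big]\Big)^2\le\sum_ev_e^2\,\mathbb E\xi_e^2\le4\sum_e\frac{v_e^2}{\rho_e}. \tag{8}$$

There is also a universal $c_*>0$ such that, in every dimension $q$,

$$\mathbb P\{\|\sin Z_1-\sin Z_2\|\ge c_*\sqrt q\}\ge7/8, \tag{9}$$

where the sine acts coordinatewise. To see this, choose $c_*$ so that one coordinate difference has absolute value below $\sqrt2c_*$ with probability at most $1/16$. By Markov's inequality, more than half of the coordinates do so with probability at most $1/8$.

## C PROOFS FOR ARBITRARY LINEAR MAPS

### C.1 From a covariance matrix to a Bernoulli prior

The construction is a smooth form of Gaussian rounding for semidefinite programs (Nesterov, 1998).

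**Lemma 9.** *There is a universal $c_0>0$ with the following property. Suppose $\Gamma\succeq0$, $\Gamma_{ee}\le\rho_e$ for all $e$, $\mathcal I(\Gamma)\le1/10$, and $0<\kappa^2\le c_0\operatorname{tr}(\bar H\Gamma)$. Then $\mathfrak R(\mathcal Q_F(\kappa))\ge c\min\{T,1/\mathcal I(\Gamma)\}$.*

*Proof.* Write $N(x)=(x^\top\bar Hx)^{1/2}$, $B=\Gamma^{1/2}$, and $\sigma_e^2=\Gamma_{ee}$. Define

$$f_e(z)=\sigma_e\sin\{(Bz)_e/\sigma_e\},$$

with $f_e=0$ if $\sigma_e=0$. Standard Gaussians with correlation $r$ satisfy $\mathbb E[\sin Z\sin Z']=\mathrm e^{-1}\sinh r$. Expanding $\sinh$ and applying the Schur product theorem gives $\operatorname{Cov}f(Z_1)\succeq\mathrm e^{-1}\Gamma$. Thus $h=N(f(Z_2)-f(Z_1))$ satisfies

$$\mathbb Eh^2\ge a^2:=(2/\mathrm e)\operatorname{tr}(\bar H\Gamma).$$

Let $\beta$ be the maximum of $N(x)$ over all $x$ for which some $z$ with $\|z\|\le1$ has $|x_e|\le|(Bz)_e|$ for every $e$. Since $|f_e(z)-f_e(z')|\le|(B(z-z'))_e|$, the function $h$ is $\sqrt2\beta$-Lipschitz in $(Z_1,Z_2)$.

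Suppose first that $\beta\le a/10$. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, by the Gaussian Poincaré inequality (Boucheron et al., 2013). So $\operatorname{Var}h\le a^2/50$ and $\mathbb Eh\ge0.98a$. Chebyshev's inequality gives $\mathbb P(h\ge a/2)\ge3/4$. Set $J=\Gamma$.

If instead $\beta>a/10$, take a maximizer $x$. It satisfies $|x_e|\le\sigma_e$ and $\|x\|^2\le\|\Gamma\|_{\rm op}$. Replace $f$ by the one-parameter map $f(z)=x\sin z$. By (9), $\mathbb P(h\ge c_*a/10)\ge7/8$. Let $J$ be the scalar $\|\Gamma\|_{\rm op}$, so that $\mathcal I(J)\le\mathcal I(\Gamma)$.

In either case, put

$$p_e(z)=\tfrac34\rho_e+\tfrac14\sqrt{\rho_e}\,f_e(z)\in[\rho_e/2,\rho_e].$$

By (8), the Fisher information is $\preceq J$. The regimes $p(Z_1),p(Z_2)$ have $\|F\Delta\|=h/4$. For small $c_0$, this is at least $\kappa$ with probability at least $3/4$. Lemma 4 applies. □

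### C.2 Proof of Theorem 2

Write $\Psi=\Psi_F(u)$, which is positive because $\bar H\ne0$. Call the objective in (4) the cost of $(M,\lambda)$.

*Upper bound.* Let $\kappa^2=A\Psi$ with $A\ge4$, and take a feasible pair of cost at most $2\Psi$. The vector $x=W^{-1/2}\Delta$ has $x_e^2\le\rho_e$. The features $M^{1/2}W^{-1/2}Y_t$ have covariance $\preceq M$ and squared mean jump

$$x^\top Mx\ge x^\top\bar Hx-\sum_e\rho_e\lambda_e\ge A\Psi/2.$$

Also $\|M\|_{\rm op}\le2u\Psi$ and $\|M\|_{\rm F}^2\le4Tu\Psi^2$. Proposition 1 bounds the risk by $C(4/A+16/A^2)u$, which is at most $u$ for large $A$.

*Lower bound.* Let $\mathcal A$ be the set of matrices $M+\operatorname{diag}(\lambda)$ with $M\succeq0$, $\lambda\ge0$, and cost at most one. It is compact and convex. By the definition of $\Psi$, the matrix $\bar H-\Psi B/2$ has a positive eigenvalue for every $B\in\mathcal A$. The minimax theorem, applied to $\mathcal A$ and the positive semidefinite matrices of trace one, gives a nonzero $\Gamma\succeq0$ with

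$$\operatorname{tr}(\bar H\Gamma)\ge\frac\Psi2\max_{B\in\mathcal A}\operatorname{tr}(B\Gamma).$$

Rescale $\Gamma$ so that the maximum equals one. Then $\operatorname{tr}(\bar H\Gamma)\ge\Psi/2$, $\Gamma_{ee}\le\rho_e$, and

$$\operatorname{tr}(M\Gamma)\le\|M\|_{\rm op}/u+\|M\|_{\rm F}/\sqrt{Tu}\qquad\text{for all }M\succeq0.$$

Choose $M=T\Gamma(I+T\Gamma)^{-1}$, for which $\|M\|_{\rm op}\le1$ and $\|M\|_{\rm F}^2\le T\mathcal I(\Gamma)$. We get $\mathcal I(\Gamma)\le1/u+\sqrt{\mathcal I(\Gamma)/u}$, and hence $\mathcal I(\Gamma)\le3/u$.

Apply Lemma 9 to $s\Gamma$, with a constant $s\le1/30$. For $\kappa^2\le c_0s\Psi/2$, the risk is at least $c\min\{T,u/(3s)\}$. This is at least $u$ when $s$ is small and $u\le cT$. □

### C.3 Proof of Corollary 3

Proposition 1 with $X_t=FY_t$ and $S=\rho FF^\top$ gives the upper bound.

Let $\Pi_0$ project onto the eigenvectors counted by $d_0$. Then $\Pi_0\preceq4H$ and $d_0\le16r$. The matrices

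$$\Gamma_1=\frac{4\kappa^2}{c_0\rho d_0}\Pi_0,\qquad\Gamma_2=\frac{\kappa^2}{c_0\rho r}H$$

both satisfy $c_0\operatorname{tr}(\bar H\Gamma_i)\ge\kappa^2$. Their diagonal entries are at most $16\kappa^2\ell/(c_0\rho d_0)\le\rho$. By (5), $\mathcal I(\Gamma_1)\le C\kappa^2/\rho$ and $\mathcal I(\Gamma_2)\le CT\kappa^4/(r\rho^2)$. Lemma 9 gives each term of $R_r(\kappa)$, and the larger is at least half their sum. □

## D STRUCTURAL PROOFS

### D.1 Proof of Theorem 5

Put $\psi(p)=\{\varphi(p)-\varphi(3\rho/4)\}/\min_{[\rho/2,\rho]}\varphi'$. For all three links, $1\le\psi'\le2$ on $[\rho/2,\rho]$.

*Upper bound.* The vector $v=\psi(p_2)-\psi(p_1)$ lies in $V$, with $\langle v,\Delta\rangle\ge\|\Delta\|^2$ and $\|v\|\le2\|\Delta\|$. Hence $\|\Pi\Delta\|\ge\|\Delta\|/2$. Apply Proposition 1 to $\Pi Y_t$ with $S=\rho\Pi$.

*Lower bound.* Let $\sigma=4\delta/(c_*\sqrt d)$ and $\mathcal C=V\cap[-\rho/4,\rho/4]^D$. It suffices to find a smooth $\sigma$-Lipschitz map $f:\mathbb R^d\to\mathcal C$ with

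$$\mathbb P\{\|f(Z_1)-f(Z_2)\|\ge2\delta\}\ge3/4. \tag{10}$$

Indeed, $p(z)=\psi^{-1}(f(z))$ then has entries in $[\rho/2,\rho]$, and $\|\Delta\|\ge\delta$ on this event. By (8), its Fisher information is $\preceq(4\sigma^2/\rho)I_d$. Lemma 4 and (5) give the claim.

Under (ii), take $f(z)=\sigma B\sin z$. The restriction on $\delta$ keeps it in $\mathcal C$, and (9) gives (10).

Under (i), identify $\mathbb R^d$ isometrically with $V$, and let $Z$ be standard Gaussian there. We use two published inequalities.

- A centered Gaussian vector satisfies $\mathbb P(|Z_e|\le a\text{ for all }e)\ge\prod_e\mathbb P(|Z_e|\le a)$ (Šidák, 1967).
- The standard Gaussian law $\gamma$ satisfies $W_2^2(\nu,\gamma)\le2\operatorname{KL}(\nu\|\gamma)$ for every law $\nu$, where $W_2$ is the quadratic Wasserstein distance (Talagrand, 1996). Taking $\nu=\gamma(\cdot\mid E)$ gives $\mathbb E\operatorname{dist}(Z,E)^2\le2\log\{1/\gamma(E)\}$.

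Fix a large universal $A\ge2$, and put $t=\rho^2/(32\sigma^2)$. For small $c$, condition (i) implies $t\ge A\ell\log(\mathrm e/\ell)$. The function $h\log(\mathrm e/h)$ increases on $(0,1]$, so for $\Pi_{ee}>0$,

$$\mathbb P(\sigma|Z_e|>\rho/4)\le2\exp(-t/\Pi_{ee})\le2(\Pi_{ee}/\mathrm e)^A\le2\mathrm e^{-A}\Pi_{ee}.$$

The probability is zero when $\Pi_{ee}=0$. Since $\sum_e\Pi_{ee}=d$, the two inequalities give

$$\mathbb P(\sigma Z\in\mathcal C)\ge\exp(-4\mathrm e^{-A}d),\qquad \mathbb E\operatorname{dist}(\sigma Z,\mathcal C)^2\le8\mathrm e^{-A}\sigma^2d=128\,\mathrm e^{-A}\delta^2/c_*^2.$$

For large $A$, this distance is at most $\delta/2$ with probability at least $15/16$.

Map $z$ to the point of $\mathcal C$ nearest to $\sigma z$, and let $f$ be a mollification of this map within uniform distance $\delta/2$. By convexity, $f$ is $\sigma$-Lipschitz and takes values in $\mathcal C$. Thus $\|f(Z_i)-\sigma Z_i\|\le\delta$ for both $i$ with probability at least $7/8$. By (9), $\sigma\|Z_1-Z_2\|\ge4\delta$ with probability at least $7/8$. The triangle inequality proves (10). □

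### D.2 Proof of Corollary 6

The vertex–edge incidence matrix $G$ satisfies $GG^\top=(n-2)I+\mathbf 1\mathbf 1^\top$. So $B=G^\top/\sqrt{2(n-1)}$ has $n$ singular values in $[1/2,1]$, and its squared row sums equal $2/(n-1)$. Its range contains $\mathbf 1$. Apply Theorem 5(ii) with the logarithm or the logit, and note that $\Pi Y$ is a function of $GY$. □

### D.3 Proof of Proposition 7

The upper bound follows from Proposition 1 and the trivial bound $T$.

For the lower bound, choose $\lfloor N_b/3\rfloor$ disjoint pairs of edges in each cell $b$, of size $N_b$. Give each pair probabilities $(\rho/2,\rho)$ before the change and $(\rho,\rho/2)$ after it. These edges contribute at least $D\rho^2/12\ge\delta^2$ to $\|\Delta\|^2$. Their contribution to the cell sums has the same law in both regimes.

At least $N_b/3$ edges remain in cell $b$. Give them probability $3\rho/4+\sigma N_b^{-1/2}\sin z_b$, with $\sigma=3\kappa/(c_*\sqrt d)$. The assumption on $\kappa$ makes these probabilities admissible. The cell sums now follow a single family $P_z$ in both regimes, with information $\preceq(4\sigma^2/\rho)I_d$. By (9), $\|F\Delta\|\ge\kappa$ with probability at least $7/8$. Lemma 4 and (5) finish the proof. □

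## E PROOF OF THE GROUPED-DEGREE RATE

Write $X=GY$. A *block* is the set of edges joining two given groups, which may coincide. Each count involves only one block, so the count vectors of different blocks are independent.

### E.1 Information in a degree-preserving direction

**Lemma 10 (Switching bound).** *Let $A_0,A_1,A_2,B_0,B_1,B_2$ be disjoint sets of $k$ vertices, with all $A_r$ in one group and all $B_r$ in one group. For $r=1,2$, let the edges in $A_0\times B_r$, $A_r\times B_0$, and $A_r\times B_r$ have probability $p=3\rho/4$. Let those in $A_0\times B_0$ have probabilities $p+h_{ij}$, with $|h_{ij}|\le\rho/4$. If both arrays $(v_{ij})$ and $(v_{ij}h_{ij})$ on $A_0\times B_0$ have zero row and column sums, then*

$$\mathbb E\Big(\mathbb E\Big[\sum_{i,j}v_{ij}\xi_{ij}\Bigm|X\Big]\Big)^2\le\frac{C\|v\|^2}{k^2\rho^2}.$$

*Proof.* Fix $i\in A_0$, $j\in B_0$, $i'\in A_r$, and $j'\in B_r$, with $r\in\{1,2\}$. Number the edges $ij,i'j',ij',i'j$ as $1,2,3,4$. In this proof $p_1=p+h_{ij}$, $q_1=1-p_1$, and $q=1-p$. Define

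$$N=(1+q_1\xi_1)(1+q\xi_2)(1-p\xi_3)(1-p\xi_4)-(1-p_1\xi_1)(1-p\xi_2)(1+q\xi_3)(1+q\xi_4).$$

The first product is the indicator of the configuration $(1,1,0,0)$ divided by its probability. The second is the same for $(0,0,1,1)$. Both configurations give the same counts, so

$$\mathbb E[N\mid X,\text{ all edges other than these four}]=0. \tag{11}$$

In the expansion of $N$, the coefficients of $\xi_2\xi_3$ and $\xi_2\xi_4$ vanish. Those of $\xi_1\xi_3$ and $\xi_1\xi_4$ equal $p_1q-q_1p=h_{ij}$. Thus

$$N=\xi_1+\xi_2-\xi_3-\xi_4+h_{ij}\xi_1(\xi_3+\xi_4)+\varepsilon.$$

The remainder $\varepsilon$ contains $\xi_1\xi_2$ and $\xi_3\xi_4$, four cubic monomials, and one quartic monomial. Their coefficients are bounded by $1$, $2\rho$, and $2\rho^2$, respectively. Since $\mathbb E\xi_e^2\le4/\rho$, we have $\mathbb E\varepsilon^2\le C/\rho^2$. Each of these square-free monomials touches all four vertices. Remainders from different quadruples $(i,j,i',j')$ are therefore orthogonal.

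Let $\alpha_i^{(r)}$, $\beta_j^{(r)}$, and $\mu^{(r)}$ be the averages of $\xi$ over $\{i\}\times B_r$, $A_r\times\{j\}$, and $A_r\times B_r$. Put $s_{ij}^{(r)}=\alpha_i^{(r)}+\beta_j^{(r)}$. Averaging $N$ over $(i',j')$ gives

$$N_{ij}^{(r)}=\xi_{ij}+\mu^{(r)}-s_{ij}^{(r)}+h_{ij}\xi_{ij}s_{ij}^{(r)}+\varepsilon_{ij}^{(r)}.$$

For each $r$, the $\varepsilon_{ij}^{(r)}$ are orthogonal, with second moments at most $C/(k\rho)^2$.

Let $w_{ij}=v_{ij}h_{ij}$. Any term depending on only one of $i,j$ vanishes when summed against $v$ or $w$. Consequently, with all sums over $A_0\times B_0$,

$$\begin{aligned}
&\sum v_{ij}\xi_{ij}-\sum v_{ij}N_{ij}^{(1)}+\sum w_{ij}s_{ij}^{(1)}N_{ij}^{(2)}\\
&\quad=-\sum v_{ij}\varepsilon_{ij}^{(1)}-\sum w_{ij}\big(\alpha_i^{(1)}\beta_j^{(2)}+\alpha_i^{(2)}\beta_j^{(1)}\big)+\sum w_{ij}h_{ij}\xi_{ij}s_{ij}^{(1)}s_{ij}^{(2)}+\sum w_{ij}s_{ij}^{(1)}\varepsilon_{ij}^{(2)}.
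\end{aligned} \tag{12}$$

The variables $s^{(1)}_{ij}$ use no edge of any switch with $r=2$. By (11), the second and third sums on the left have conditional mean zero given $X$. By Jensen's inequality, it suffices to bound the second moment of the right side.

The $\alpha$'s and $\beta$'s are independent and centered, with variances at most $4/(k\rho)$. They are also independent of the edges in $A_0\times B_0$. Each of the four sums on the right therefore has orthogonal summands. For the last one, condition on the $s^{(1)}_{ij}$, which are independent of the $\varepsilon^{(2)}_{ij}$. Up to constants, the four second moments are at most

$$\frac{\|v\|^2}{(k\rho)^2},\qquad\frac{\|w\|^2}{(k\rho)^2},\qquad\frac{\rho\|w\|^2}{(k\rho)^2},\qquad\frac{\|w\|^2}{(k\rho)^3}.$$

Since $\|w\|\le\rho\|v\|$, each is at most $\|v\|^2/(k\rho)^2$. □

### E.2 Lower bound in Theorem 8

Suppose first that $g\ge24$, and put $k=3\lfloor g/24\rfloor\in[g/16,g/8]$. For each of the $K(K+1)/2$ blocks, choose eight disjoint sets of $k$ vertices: $A_0,\dots,A_3$ in its first group and $B_0,\dots,B_3$ in its second.

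Number each of $A_0$ and $B_0$ from $1$ to $k$, and cut $A_0\times B_0$ into consecutive $3\times3$ tiles. Give each tile $t$ a parameter $z_t$, and each $i\in A_3$ a parameter $y_i$. Different blocks have separate parameters. Set $p_{ij}=3\rho/4+h_{ij}$, where

$$h_{ij}=\begin{cases}a_1\cos\{z_t+2\pi(i+j)/3\},&(i,j)\text{ in tile }t,\\ a_2\sin y_i,&(i,j)\in A_3\times B_3,\\ 0,&\text{otherwise.}\end{cases}$$

In total there are $d_1\asymp n^2$ parameters $z_t$ and $d_2\asymp nK$ parameters $y_i$. Draw them as independent standard Gaussians, separately for the two regimes.

*Separation.* Moving a tile from $z$ to $z'$ contributes

$$\tfrac92a_1^2\{(\cos z-\cos z')^2+(\sin z-\sin z')^2\}$$

to $\|\Delta\|^2$. Moving $y_i$ to $y_i'$ changes the expected count of $i$ in that block by $ka_2(\sin y_i'-\sin y_i)$. By (9), with probability at least $3/4$,

$$\|\Delta\|^2\ge\tfrac92c_*^2a_1^2d_1\ge ca_1^2n^2,\qquad\|F\Delta\|^2\ge\frac{c_*^2k^2a_2^2d_2}{2g}\ge ca_2^2n^2.$$

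Choose $a_1=C\delta/n$ and $a_2=C\kappa/n$, so that the change lies in $\mathcal Q_F(\kappa,\delta)$ on this event. The assumed signal range gives $a_1,a_2\le\rho/4$.

*Information.* A tangent vector $\dot z$ gives, on tile $t$,

$$v_{ij}=-a_1\dot z_t\sin\{z_t+2\pi(i+j)/3\},\qquad v_{ij}h_{ij}=-\tfrac12a_1^2\dot z_t\sin\{2z_t+4\pi(i+j)/3\}.$$

Both arrays have zero row and column sums on every tile, and $\|v\|^2=\frac92a_1^2\|\dot z\|^2$. So Lemma 10 applies at every parameter value. Together with (8), it bounds the information of the block's counts in this direction by

$$C\|v\|^2\min\{\rho^{-1},(k\rho)^{-2}\}\le Ca_1^2\|\dot z\|^2/(m\rho).$$

By (8), the information in a direction $\dot y$ is at most $4ka_2^2\|\dot y\|^2/\rho$. In a joint direction it is at most twice the sum of these bounds. Information adds over independent blocks, and $k/n^2\asymp1/d_2$. We may therefore take

$$J=C\operatorname{diag}\Big(\frac{\delta^2/m}{d_1\rho}I_{d_1},\ \frac{\kappa^2}{d_2\rho}I_{d_2}\Big).$$

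By (5),

$$\mathcal I(J)\le C\left\{\frac1{R_D(\delta/\sqrt m)}+\frac1{R_{nK}(\kappa)}\right\}.$$

Lemma 4 proves the lower bound in (7). For full data, using (8) alone gives the same bound with $m=1$.

Now suppose $g<24$, so that $m\asymp1$ and $nK\asymp D$. Choose one edge from each nonempty block. There are at least $D/g^2$ of them. Give these edges probabilities $3\rho/4+a\sin z_e$ with $a=C\max\{\kappa,\delta\}/n$, and give all others $3\rho/4$. The chosen edges enter distinct counts, so $\|F\Delta\|^2=\|\Delta\|^2/g$. Equations (8)–(9) and Lemma 4 give a full-data lower bound of order $\min\{T,R_D(\kappa),R_D(\delta)\}$, as required. □

### E.3 Upper bound in Theorem 8

The bound $T$ is trivial. When $\kappa>0$, Proposition 1 applied to $FY_t$ gives $CR_{nK}(\kappa)$. Applied to $Y_t$, it gives $CR_D(\delta)$, which completes the full-data claim. It remains to attain $C\{1+R_D(\delta/\sqrt m)\}$ from the counts.

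*Removing the unknown mean.* Let $L=\lceil4/\eta\rceil$ and $T'=\lfloor T/L\rfloor$. At least $\eta T/4\ge T'$ times in $[1,\eta T]$ are not multiples of $L$. Choose distinct such times $r_1,\dots,r_{T'}$, and put

$$\widetilde X_s=X_{Ls}-X_{r_s},\qquad1\le s\le T'.$$

These vectors are independent, and identically distributed on each side of $\tau'=\lfloor\tau/L\rfloor$. Their mean changes from $0$ to $\gamma=G\Delta$. For $T$ above a constant, $\tau'$ is admissible with trimming $\eta/2$. Any estimate of $\tau'$ satisfies $|L\widehat\tau'-\tau|\le L|\widehat\tau'-\tau'|+L$.

From now on $i,j$ index counts, and $e=ij$ denotes the edge shared by counts $i$ and $j$. With $\lambda=1+\sqrt{g/T}$, apply (3) to

$$\Phi_s=\Big(\sqrt{\lambda g\rho}\,\widetilde X_s,\ (\widetilde X_{s,i}\widetilde X_{s,j})_{e=ij}\Big)\in\mathbb R^{nK+D}.$$

*Signal.* The mean jump of $\Phi_s$ is

$$\theta=\big(\sqrt{\lambda g\rho}\,\gamma,\ (\nu_e+\gamma_i\gamma_j)_{e=ij}\big),\qquad\nu_e=\Delta_e(1-p_{1,e}-p_{2,e}).$$

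Since $\rho\le1/4$, we have $|\Delta_e|/2\le|\nu_e|\le\rho$. Hence $|\nu_e|\le|\nu_e+\gamma_i\gamma_j|+\min\{\rho,|\gamma_i\gamma_j|\}$. Also

$$\sum_{e=ij}\min\{\rho,|\gamma_i\gamma_j|\}^2\le\frac\rho2\sum_{e=ij}(\gamma_i^2+\gamma_j^2)\le g\rho\|\gamma\|^2\le\|\theta\|^2.$$

Thus $\|\nu\|\le2\|\theta\|$, and

$$\|\theta\|\ge\delta/4,\qquad\|\theta\|^2\ge\lambda g\rho\|\gamma\|^2. \tag{13}$$

*Noise.* Write $\widetilde X_s=\bar\gamma+G\zeta$ with $\bar\gamma\in\{0,\gamma\}$. The coordinates of $\zeta$ are independent and centered, with $|\zeta_e|\le2$ and $\mathbb E\zeta_e^2\le2\rho$.

For $(w_0,w)\in\mathbb R^{nK}\times\mathbb R^D$, let $\Omega$ be the symmetric matrix with $\Omega_{ij}=w_e$ for $e=ij$ and zeros elsewhere. Up to a constant, $\langle(w_0,w),\Phi_s\rangle$ equals

$$\sqrt{\lambda g\rho}\,\langle w_0,G\zeta\rangle+\langle\Omega\bar\gamma,G\zeta\rangle+\tfrac12\zeta^\top Q\zeta,\qquad Q=G^\top\Omega G.$$

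Because $\|G\|_{\rm op}^2\le2g$, the first two terms have variances at most $4\lambda m\rho\|w_0\|^2$ and $4g\rho\|\Omega\gamma\|^2$. For the third, $Q_{ee}=2w_e$ and $\|Q\|_{\rm F}^2\le8g^2\|w\|^2$, so

$$\operatorname{Var}(\zeta^\top Q\zeta)=2\sum_{e\ne f}Q_{ef}^2\,\mathbb E\zeta_e^2\,\mathbb E\zeta_f^2+\sum_eQ_{ee}^2\operatorname{Var}(\zeta_e^2)\le Cm\rho\|w\|^2.$$

Define $P\succeq0$ by $w^\top Pw=\|\Omega\gamma\|^2$. Then $\|P\|_{\rm op}\le2\|\gamma\|^2$ and $\operatorname{tr}P=\sum_{e=ij}(\gamma_i^2+\gamma_j^2)\le g\|\gamma\|^2$. Hence $\|P\|_{\rm F}^2\le2g\|\gamma\|^4$. Both covariance matrices of $\Phi_s$ are dominated by

$$S=C\operatorname{diag}\big(\lambda m\rho I_{nK},\ m\rho I_D+g\rho P\big).$$

Using (13), $g/T\le\lambda^2\le4g$, and $nKg=n^2\le3D$, we obtain

$$\|S\|_{\rm op}\le C(\lambda m\rho+\|\theta\|^2),\qquad\|S\|_{\rm F}^2\le C(Dm^2\rho^2+T\|\theta\|^4).$$

Since $T'\asymp T$, Proposition 1 bounds the risk by

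$$C\left\{1+\frac{m\rho}{\delta^2}+\sqrt{\frac gT}\,\frac{m\rho}{\delta^2}+\frac{Dm^2\rho^2}{T\delta^4}\right\}.$$

The third term is at most $1+gm^2\rho^2/(T\delta^4)$, and $g\le D$. This gives $C\{1+R_D(\delta/\sqrt m)\}$ and completes the proof of Theorem 8. □
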